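# Variational Convexity in Prescribed Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a regular subgradient, variational convexity is known to be equivalent to local monotonicity of the subgradient mapping, but only after an unspecified shrinking of the primal and dual neighborhoods. We determine when no shrinking is needed. The setting is that of closed proper functions on $\mathbb R^n$, bounded open convex neighborhoods, and localizations that are relatively closed and consist of regular subgradients. Monotonicity always forces agreement with a convex function in the same neighborhoods, in subgradients and their associated function values, exactly when the two neighborhoods are matched. For $n\ge3$ this means that they are centered ellipsoids, polar to each other up to scale. For $n=2$ it means that they are centrally symmetric and differ by a quarter turn and a scaling. For all centrally symmetric neighborhoods, the shrinking required is found to within absolute constants. For $n\ge 2$ and any nonzero level of monotonicity, no pair of neighborhoods can always be kept together with the level.

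**Keywords:** *variational convexity, local maximal monotonicity, uniform quadratic growth, primal-dual neighborhoods, characterizations of ellipsoids*

## 1 Introduction and main results

Variational convexity, introduced by Rockafellar in [12], says that a function can't be told apart from a convex one when it is observed only near a given point and a given subgradient. In [13] he tied it, at every level $s$, to local monotonicity of subgradients and to uniform quadratic growth, which for $s<0$ is the prox-regularity of [10]. He points out that these equivalences preserve the level, while nothing is asserted about preserving the neighborhoods. The same reservation is made in [1]. Yet the neighborhoods tell where the convex behavior can be relied on. We ask which neighborhoods can be preserved, and how much of the others must be given up. The answer turns out to be a characterization of ellipsoids.

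Let $f:\mathbb R^n\to(-\infty,\infty]$ be closed and proper. A vector $v$ is a *regular* subgradient at $x\in\operatorname{dom}f$, written $v\in\widehat\partial f(x)$, if $f(x')\ge f(x)+\langle v,x'-x\rangle+o(|x'-x|)$. General subgradients $v\in\partial f(x)$ are limits of regular subgradients at points $x^\nu\to x$ with $f(x^\nu)\to f(x)$ [14, 8B].

By a *window* with center $(\bar x,\bar v)$ we mean a product $W=X\times V$ of bounded open convex neighborhoods of $\bar x$ and $\bar v$. No symmetry is assumed. For $\bar v\in\partial f(\bar x)$ and $\rho\in(f(\bar x),\infty]$, the part of $\partial f$ seen in the window is
$$G=\{(x,v)\in W\mid v\in\partial f(x),\ f(x)<\rho\}.\tag{1.1}$$
An *$s$-convex model* of $f$ in $W$ is a closed proper function $\widehat f$, with $\widehat f-\frac s2|\cdot|^2$ convex on $X$, such that
$$W\cap\operatorname{gph}\partial\widehat f=G,\qquad \widehat f(x)=f(x)\ \text{ for all }(x,v)\in G.\tag{1.2}$$
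If there is such a model with $\widehat f\le f$ on $X$, then $f$ is *variationally $s$-convex in $W$*. It has *uniform quadratic growth at level $s$ in $W$* if
$$f(x')\ge f(x)+\langle v,x'-x\rangle+\tfrac s2|x'-x|^2\quad\text{for all }x'\in X,\ (x,v)\in G.\tag{1.3}$$
Finally, $G$ is *$s$-monotone* if
$$\langle v'-v,x'-x\rangle\ge s|x'-x|^2\quad\text{for all }(x,v),(x',v')\in G.\tag{1.4}$$
The prefix is dropped when $s=0$. A monotone subset of $W$ is *maximal in $W$* if no larger subset of $W$ is monotone.

The known local result is that, when $\bar v\in\widehat\partial f(\bar x)$, each of the last three properties in some window implies the other two in some window, possibly with another $\rho$. See [12], [13], the restatement in [4, Theorem 2.7], and [7] for infinite dimensions. To get a conclusion throughout a given window, the regularity has to be imposed throughout it as well. Accordingly, call $G$ *regularly $s$-monotone* if
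$$G\text{ is }s\text{-monotone, closed relative to }W,\text{ and contained in }\operatorname{gph}\widehat\partial f.\tag{1.5}$$
With $\rho=\infty$, the last two requirements are automatic when $f$ is $\mathcal C^1$, or is the sum of a $\mathcal C^1$ function and a closed proper convex function. In general neither can be left out.[^1]

Monotonicity can be expected to furnish a model, but not the inequality $\widehat f\le f$, which involves points that the window doesn't see. Indeed, take the center at the origin, a unit vector $e$, $\varepsilon>0$ and $K>\sup_V|v|$. Then $f(x)=\min\{K|x|,\ \varepsilon-K\langle e,x\rangle\}$ has $G=\{0\}\times V$, although $f$ drops below $f(0)$ at distances just over $\varepsilon/K$.

Put $X_0=X-\bar x$ and $V_0=V-\bar v$, and let $R$ denote rotation of the plane through a right angle. We call $W$ *matched* in the following cases:
$$\begin{array}{ll}
n=1:&\text{always};\\
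n=2:&X_0=-X_0\ \text{ and }\ V_0=\lambda RX_0;\\
n\ge3:&X_0=\{x\mid\langle Ax,x\rangle<1\}\ \text{ and }\ V_0=\{v\mid\langle A^{-1}v,v\rangle<\lambda\},
\end{array}\tag{1.6}$$
for some $\lambda>0$ and some symmetric positive-definite $A$. Euclidean balls of any two radii are matched. So are two coordinate squares in the plane, but two coordinate cubes in $\mathbb R^3$ are not.

**Theorem 1** (the windows that can be kept)**.** *For a window $W$ with center $(\bar x,\bar v)$, the following are equivalent.*

(a) *$W$ is matched.*

(b) *For every maximal monotone $T:\mathbb R^n\rightrightarrows\mathbb R^n$ with $\bar v\in T(\bar x)$, the set $W\cap\operatorname{gph}T$ is connected.*

(c) *For every such $T$, the set $W\cap\operatorname{gph}T$ is maximal in $W$.*

(d) *Whenever $f$ and $\rho$ are as in* (1.1) *and $G$ is regularly monotone, $f$ has a convex model in $W$.*

*If $W$ is not matched, then* (c) *fails for the gradient of a strongly convex $\mathcal C^\infty$ function, and* (d) *fails for a $\mathcal C^\infty$ function with $\rho=\infty$. When $n\ge3$, the latter can be chosen so that $G$ is not even cyclically monotone.*

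For the growth condition, no side assumptions of closedness or regularity are needed, and the inequality $\widehat f\le f$ is retained. We only require the truncation to be high enough not to cut through the graph inside the window.

**Corollary** (growth and variational convexity in the same window)**.** *Let $W$ be matched, $s\ge0$, $\bar v\in\partial f(\bar x)$, and*
$$\rho\ \ge\ f(\bar x)+\sup\{\langle v,x-\bar x\rangle\mid(x,v)\in W\}.\tag{1.7}$$
*Then $f$ has uniform quadratic growth at level $s$ in $W$ if and only if it is variationally $s$-convex in $W$, for the same $\rho$. In that case $G$ is maximal in $W$.*

An unmatched window must be shrunk, and the next question is by how much. Let $W_\theta=(\bar x+\theta X_0)\times(\bar v+\theta V_0)$. Let $\theta(W)$ be the supremum of the $\theta\in(0,1]$ such that regular monotonicity of $G$ in $W$ always guarantees a convex model in $W_\theta$. With $V_0^\circ$ the polar of $V_0$, define
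$$d(W)=\min\{\beta/\alpha\mid \alpha,\beta>0,\ \ \alpha V_0^\circ\subset\operatorname{cl}X_0\subset\beta V_0^\circ\}.\tag{1.8}$$

**Theorem 2** (the amount of shrinking)**.** *In every dimension, if $X_0=-X_0$ and $V_0=-V_0$, then*
$$\frac1{10\sqrt{d(W)}}\ \le\ \theta(W)\ \le\ \frac9{\sqrt{d(W)}}.\tag{1.9}$$

Thus a ball of any norm, paired with a ball of the dual norm, loses at most a factor of ten. Two coordinate cubes have $d(W)=n$ and lose a factor of exact order $\sqrt n$.

Theorems 1 and 2 can be applied to $f-\frac s2|\cdot-\bar x|^2$. With $\rho=\infty$, they then give results at level $s$ for the sheared neighborhoods $\{(x,v)\mid x\in X,\ v-s(x-\bar x)\in V\}$. The shear can't be omitted.

**Theorem 3** (counterexamples at nonzero levels)**.** *Let $n\ge2$ and $s\ne0$. For every window $W$ there is a closed proper $f$ with $\bar v\in\partial f(\bar x)$ such that $G$, for $\rho=\infty$, is regularly $s$-monotone, but $f$ has no $s$-convex model in $W$.*

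The closest antecedent of Theorem 1(c) restricts only one variable. Maximality then survives for every open convex set meeting the range of $T$, as shown by Fitzpatrick and Phelps [3] (see [9, Proposition 4.4]), and by inversion the same holds for the domain. Shape matters only when both variables are restricted. In that case (c) compares the two notions of local maximal monotonicity coming from [11] and [8]. Khanh, Khoa, Mordukhovich and Phat [6, Theorem 3.3] proved these equivalent by passing to a smaller, sheared neighborhood, while Theorem 1 tells when they agree in the window given. This also bears on the last step of the proof in [13], where maximality is handed down to a smaller window. That is legitimate if the smaller window is chosen to be matched, but not for arbitrary shapes.

Benko and Rockafellar [1, Proposition 2.6] obtain growth and variational convexity on common neighborhoods, but after adjusting them. The case $s>0$ of Theorem 3 is a conjugate counterpart of a discovery of Drori [2]: a convex function with Lipschitz gradient on a half-plane need not extend to the plane as a convex function with the same Lipschitz constant.

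Our proofs don't rely on the known local equivalence. They minimize directly over a monotone graph, using barriers for $X$ and $V$, and matching is what keeps the two barriers from working against each other. Compactness is used throughout, so unbounded windows and infinite dimensions are left open. We also leave open whether the equivalence in the corollary holds in some unmatched windows.

## 2 Proving the theorems

**The counterexamples for Theorem 3.** These need no preparation, so they come first. As in all our counterexamples, $\rho=\infty$. By translating $x$ and adding a linear function to $f$, we can put the center at the origin. Let $me$, with $m>0$ and $|e|=1$, be a point of largest norm in $\operatorname{cl}V$. Then $\langle e,v\rangle<m$ on $V$, and $\mu e\in V$ for $0\le\mu<m$.

Suppose $s>0$. Take a unit vector $e'\perp e$ and let $c(t)=-\log\cos t$ for $|t|<\pi/2$, so that $c''=1+(c')^2$. Define
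$$f=\delta_S+(m+s)\langle e,\cdot\rangle,\qquad S=\{te'+\tau e\mid |t|<\pi/2,\ \tau\ge c(t)\}.$$
This function is closed and convex, with $(0,\mu e)\in G$ for $0\le\mu<m$. Every pair in $G$ has the form
$$x=te'+c(t)e,\qquad v=(m+s)e+\lambda(c'(t)e'-e)+w,\qquad\lambda>s,\quad w\perp e,e'.$$
For two such pairs,
$$\langle v_1-v_0,x_1-x_0\rangle=\lambda_0[c(t_1)-c(t_0)-c'(t_0)(t_1-t_0)]+\lambda_1[c(t_0)-c(t_1)-c'(t_1)(t_0-t_1)].$$
Both brackets are nonnegative. Hence this is at least $s(t_1-t_0)\int_{t_0}^{t_1}(1+(c')^2)\,dt$, which is at least $s|x_1-x_0|^2$ by the Cauchy–Schwarz inequality. So $G$ is regularly $s$-monotone.

For small $t$, the choice $\lambda=m+s$, $w=0$ gives a pair in $G$. An $s$-convex model would therefore imply $f(x)\ge\mu\langle e,x\rangle+\frac s2|x|^2$ at $x=te'+c(t)e$. Letting $\mu\nearrow m$ yields $c(t)\ge\frac12(t^2+c(t)^2)$. This is false, since the left side minus the right side is $-t^4/24+O(t^6)$.

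Suppose $s=-r<0$. Choose $\tau>0$ with $2\tau e\in X$ and $r\tau<m$, and take $K>m$. Let $f=\infty$ off the ray $\mathbb R_+e$, and
$$f(te)=Kt\ \ (0\le t\le\tau),\qquad f(te)=K\tau+m(t-\tau)-\tfrac r2(t-\tau)^2\ \ (t\ge\tau).$$
The subgradients at $te$ for $0<t\le\tau$ have $\langle e,v\rangle\in\{K,m\}$, so they lie outside $V$. Thus
$$G=(\{0\}\times V)\cup\{(te,v)\in W\mid t>\tau,\ \langle e,v\rangle=m-r(t-\tau)\},$$
which is regularly $s$-monotone. It contains $(2\tau e,(m-r\tau)e)$, so an $s$-convex model would imply $f(0)\ge f(2\tau e)-2\tau(m-r\tau)-2r\tau^2$. This fails for large $K$. $\square$

**Two facts about monotone sets.** Write $p=(x,v)$ and $q(p)=\langle x,v\rangle$. Every monotone set lies in the graph of a maximal monotone $T$ [14, 12.6]. For such $T$ and any $r>0$, the map $(x,v)\mapsto v+rx$ is a homeomorphism of $\operatorname{gph}T$ onto $\mathbb R^n$, by Minty's parameterization [14, 12.15].

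Call a monotone set $C$ *full* if $\{x+v\mid(x,v)\in C\}$ is open. Equivalently, $C$ is relatively open in the graph of one, and then of every, maximal monotone extension. The first lemma adapts the perturbation device of [12], [13].

**Lemma 1** (fullness from regularity)**.** *If $G$ is regularly monotone, then it is full, and at each $p=(x,v)\in G$,*
$$f(x')=f(x)+\langle v,x'-x\rangle+o(|p'-p|)\quad\text{for }p'=(x',v')\in G.\tag{2.1}$$

**Proof.** Let $T$ be a maximal monotone extension of $G$, and fix $p\in G$. Choose $\varepsilon>0$ such that the closed ball of radius $5\varepsilon$ around $v$ lies in $V$. Then choose $\delta>0$ such that $f(x)+(|v|+\varepsilon)\delta<\rho$ and
$$x+\xi\in X,\qquad f(x+\xi)\ge f(x)+\langle v,\xi\rangle-\varepsilon|\xi|\qquad\text{when }|\xi|\le\delta.$$
Put $r=4\varepsilon/\delta$. For $|u|<\varepsilon$, the function
$$\xi\mapsto f(x+\xi)-f(x)-\langle v+u,\xi\rangle+\tfrac r2|\xi|^2$$
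vanishes at $0$ and is positive when $|\xi|=\delta$. Its minimum over $|\xi|\le\delta$ is therefore attained at an interior point $\xi$. For $x'=x+\xi$ and $v'=v+u-r\xi$ we get $v'\in V\cap\widehat\partial f(x')$ and
$$f(x')\le f(x)+\langle v+u,\xi\rangle<\rho.\tag{2.2}$$
Hence $p'\in G$, with $v'+rx'=v+rx+u$. As $u$ varies, these pairs fill a neighborhood of $p$ in $\operatorname{gph}T$, so $G$ is full. Since $\langle u,\xi\rangle=O(|p'-p|^2)$, (2.2) gives the upper estimate in (2.1). The lower estimate is the regularity of $v$. $\square$

The second lemma is a form of the positive-semidefiniteness of coderivatives of maximal monotone mappings, due to Poliquin and Rockafellar [11].

**Lemma 2** (minimum principle)**.** *Let $C$ be full. Suppose $\Phi$ has a local minimum relative to $C$ at $p\in C$, and*
$$\Phi(p')=\Phi(p)+\langle a,x'-x\rangle+\langle b,v'-v\rangle+o(|p'-p|)\quad\text{for }p'\in C.$$
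*Then $\langle a,b\rangle\le0$.*

**Proof.** For small $t>0$ there is $p+(\xi,\eta)\in C$ with $\xi+\eta=-t(a+b)$. Monotonicity gives $|\xi-\eta|\le|\xi+\eta|$. Thus $(\xi,\eta)=O(t)$ and
$$2\langle a,\xi\rangle+2\langle b,\eta\rangle=\langle a+b,\xi+\eta\rangle+\langle a-b,\xi-\eta\rangle\le-t|a+b|\,(|a+b|-|a-b|).$$
If $\langle a,b\rangle>0$, then $|a+b|>|a-b|$, and minimality is contradicted. $\square$

In constructing models we will use only that $G$ is monotone, full and relatively closed, contains the center, and satisfies (2.1). These facts survive translating $x$, adding an affine function to $f$, and multiplying $f$ by a positive constant, with $G$ transformed accordingly. So, except in proving the corollary, we take $(\bar x,\bar v)=(0,0)$.

For Theorem 1 we show (a)$\Rightarrow$(b)$\Rightarrow$(c) and (a)$\Rightarrow$(d), and then that (c) and (d) fail without (a).

**Barriers in a matched window.** Let $W$ be matched and $p_0,p_1\in W$. We claim there are gauges $\gamma,\kappa$, of class $\mathcal C^1$ away from $0$, such that $W'=\{\gamma<1\}\times\{\kappa<1\}$ contains $p_0$ and $p_1$, has its closure in $W$, and
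$$x,v\ne0,\quad\langle x,v\rangle\ge0\quad\Longrightarrow\quad\langle\nabla\gamma(x),\nabla\kappa(v)\rangle\ge0.\tag{2.3}$$
For $n\neq2$, take the gauges of slightly shrunken copies of $X$ and $V$. When $n=1$ the derivatives have the signs of $x$ and $v$. When $n\ge3$ the gradients are positive multiples of $Ax$ and $A^{-1}v$. In both cases (2.3) holds.

For $n=2$, let $\gamma$ be a norm, $\mathcal C^1$ away from $0$, that slightly exceeds the gauge of $X$.[^2] Define $\kappa(Rw)=\gamma(w)/\lambda$. With $a=\nabla\gamma(x)$ and $c=\nabla\gamma(w)$ we have $\nabla\kappa(Rw)=Rc/\lambda$ and
$$\langle x,Rw\rangle\langle a,Rc\rangle=\langle x,a\rangle\langle w,c\rangle-\langle x,c\rangle\langle w,a\rangle\ge\gamma(x)\gamma(w)-\gamma(x)\gamma(w)=0.$$
If $\langle x,Rw\rangle=0$, then $w$ is parallel to $x$, so $c=\pm a$ and $\langle a,Rc\rangle=0$. This proves (2.3).

Now put $\varphi=\zeta\circ\gamma$ and $\psi=\zeta\circ\kappa$, where $\zeta(t)=\max\{t-\tau,0\}^2/(1-t)$ and $\tau\in(0,1)$ is close to $1$. These functions are nonnegative, convex and $\mathcal C^1$ on the factors of $W'$. The sum $\varphi(x)+\psi(v)$ vanishes at $p_0$ and $p_1$ and tends to $\infty$ at the boundary of $W'$. Moreover $\langle\nabla\varphi(x),\nabla\psi(v)\rangle\ge0$ whenever $\langle x,v\rangle\ge0$.

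**Sufficiency of matching.** Let $T$ be maximal monotone with $0\in T(0)$. Let $C\subset W\cap\operatorname{gph}T$ be full and closed relative to $W$. Fix $p_0\in W\cap\operatorname{gph}T$ and $p_1\in C$, and take barriers as above. Suppose that $D:C\to\mathbb R$ satisfies, for some $\mu\ge0$ and at every $p\in C$,
$$D(p')=D(p)+\mu\langle v-v_0,x'-x\rangle+o(|p'-p|).$$
Then $D$ is continuous. Since $C\cap\operatorname{cl}W'$ is compact, the function
$$\Phi(p)=D(p)+q(p-p_0)+\varphi(x)+\psi(v)$$
attains its minimum over $C\cap W'$ at some $p$. Lemma 2 applies with $a=(1+\mu)(v-v_0)+\nabla\varphi(x)$ and $b=x-x_0+\nabla\psi(v)$. It gives
$$0\ge(1+\mu)q(p-p_0)+(1+\mu)\langle\nabla\psi(v),v-v_0\rangle+\langle\nabla\varphi(x),x-x_0\rangle+\langle\nabla\varphi(x),\nabla\psi(v)\rangle.$$
All four terms are nonnegative. For the first this is monotonicity. For the next two it follows from convexity, because $v_0$ minimizes $\psi$ and $x_0$ minimizes $\varphi$. For the last it holds because $0\in T(0)$ forces $\langle x,v\rangle\ge0$. Therefore $q(p-p_0)=0$.

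For $p^t=(1-t)p_0+tp$ with $t\in[0,1]$, and any $p'\in\operatorname{gph}T$, we now have
$$q(p^t-p')=(1-t)q(p_0-p')+tq(p-p')-t(1-t)q(p-p_0)\ge0.$$
By maximality, the segment $[p_0,p]$ lies in $W\cap\operatorname{gph}T$. As $C$ is open and closed in that set, we conclude that
$$q(p-p_0)=0\quad\text{and}\quad[p_0,p]\subset C.\tag{2.4}$$

Taking $D=0$, $\mu=0$ and $p_0=0$ shows that every nonempty open and closed subset of $W\cap\operatorname{gph}T$ contains the origin. This proves (a)$\Rightarrow$(b).

Under (b), a full subset of $W$ that is relatively closed and contains the center equals $W\cap\operatorname{gph}T$ for *every* maximal monotone extension $T$. Hence
$$\text{a full, relatively closed subset of }W\text{ containing the center is maximal in }W.\tag{2.5}$$
In particular (b)$\Rightarrow$(c).

For (a)$\Rightarrow$(d), Lemma 1 lets us take $C=G$, with $T$ a maximal monotone extension, any $p_0,p_1\in G$, and
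$$D(p)=\mu[f(x)-f(x_0)-\langle v_0,x-x_0\rangle].$$
Along the segment in (2.4), the expansion (2.1) gives $\frac{d}{dt}D(p^t)=\mu t\,q(p-p_0)=0$. So $D(p)=0$, and the minimum of $\Phi$ is nonnegative. Evaluating $\Phi$ at $p_1$, dividing by $\mu$ and letting $\mu\to\infty$, we obtain
$$f(x_1)\ge f(x_0)+\langle v_0,x_1-x_0\rangle\quad\text{for all }p_0,p_1\in G.\tag{2.6}$$
It follows that the closed convex function
$$\widehat f(x')=\sup\{f(x)+\langle v,x'-x\rangle\mid(x,v)\in G\}\tag{2.7}$$
has $\widehat f(x)=f(x)$ and $v\in\partial\widehat f(x)$ for all $(x,v)\in G$. By (2.5), the monotone set $W\cap\operatorname{gph}\partial\widehat f$ can't be larger than $G$. Thus $\widehat f$ is a convex model in $W$.

**The corollary.** Variational $s$-convexity in $W$ gives (1.3) through the subgradient inequality for $\widehat f$. Conversely, (1.3) with $s\ge0$ makes $G$ monotone and all its subgradients regular.

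To see that $G$ is relatively closed (compare [4, Lemma 3.4]), let $(x^\nu,v^\nu)\in G$ converge to $(x,v)\in W$. Lower semicontinuity and (1.3) at $x'=\bar x$ give $f(x)\le f(\bar x)+\langle v,x-\bar x\rangle$. This is less than $\rho$, because the function maximized in (1.7) has no local maximum. From (1.3) at $x'=x$ we get $f(x^\nu)\to f(x)$, and so $(x,v)\in G$.

Lemma 1 and (2.5) now show that $G$ is maximal in $W$. Let $\widehat f(x')$ be the supremum of the right sides of (1.3) over $(x,v)\in G$. It is closed and $s$-convex, lies below $f$ on $X$, and has $\widehat f(x)=f(x)$ and $v\in\partial\widehat f(x)$ for $(x,v)\in G$. Maximality gives (1.2). $\square$

**Necessity of matching.** From here on, $\gamma$ and $\kappa$ denote the gauges of $X$ and $V$ themselves. We use the Blaschke–Kakutani theorem [5]: *a three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

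**Lemma 3** (opposing normals)**.** *If $W$ is not matched, there are $x_0\in\operatorname{bdry}X$ and $v_0\in\operatorname{bdry}V$, at which $\gamma$ and $\kappa$ are differentiable, such that*
$$\langle x_0,v_0\rangle>0>\langle\nabla\gamma(x_0),\nabla\kappa(v_0)\rangle.$$

**Proof.** Suppose that $n\ge2$ and there is no such pair. We show that $W$ is matched. Subgradients of a finite convex function are convex combinations of limits of its gradients [14, 9.61], so by homogeneity
$$\langle x,v\rangle>0\quad\Longrightarrow\quad\langle a,b\rangle\ge0\ \text{ for all }a\in\partial\gamma(x),\ b\in\partial\kappa(v).\tag{2.8}$$

We will repeatedly use that two gauges $\gamma_1,\gamma_2$, positive away from $0$, are proportional if their gradients are parallel almost everywhere. Indeed, $\langle\nabla\log\gamma_i(x),x\rangle=1$ then forces $\nabla\log\gamma_1=\nabla\log\gamma_2$ almost everywhere. These functions are locally Lipschitz on the connected set $\mathbb R^n\setminus\{0\}$, so they differ by a constant.

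Let $\{b_k\}$ be dense in $\mathbb R^n\setminus\{0\}$, and let $v_k$ maximize $\langle b_k,\cdot\rangle$ over $\operatorname{cl}V$. Then $v_k\ne0$, and a positive multiple of $b_k$ lies in $\partial\kappa(v_k)$. For almost every $x$, no $\langle x,v_k\rangle$ vanishes and the gradients $a=\nabla\gamma(x)$ and $a'=\nabla\gamma(-x)$ exist. By (2.8), $\max\{\langle a,b\rangle,\langle a',b\rangle\}\ge0$ for every $b=b_k$, hence for every $b$. By separation, $0\in[a,a']$. Therefore $\gamma$ and $\gamma(-\,\cdot)$ are proportional, and hence equal. Interchanging roles shows that $\kappa$ is a norm too.

Consequently $\langle x,v\rangle<0$ implies $\langle a,b\rangle\le0$ for $a,b$ as in (2.8). Applying both implications at $x\pm tv$ and letting $t\searrow0$, we find at every point $x$ of differentiability of $\gamma$ that
$$0\ne v\perp x\quad\Longrightarrow\quad\langle\nabla\gamma(x),b\rangle=0\ \text{ for all }b\in\partial\kappa(v).\tag{2.9}$$
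If $n=2$, taking $v=Rx$ shows that $\gamma$ and $\kappa\circ R$ have parallel gradients almost everywhere. They are proportional, so $W$ is matched.

If $n\ge3$, (2.9) and the subgradient inequality give $\kappa(v+t\nabla\gamma(x))\ge\kappa(v)$ for all $v\perp x$ and $t\in\mathbb R$. Thus the projection onto $x^\perp$ along $\nabla\gamma(x)$ has $\kappa$-norm one. By density and compactness, every hyperplane through $0$ is the range of a projection of norm one.

This property passes to quotient spaces, since a projection onto a hyperplane fixes every subspace of that hyperplane. So all three-dimensional quotients of $(\mathbb R^n,\kappa)$ are Euclidean, and hence so are all three-dimensional subspaces of its dual. The dual norm then obeys the parallelogram law, and $\kappa(v)^2=\langle A^{-1}v,v\rangle$ for a symmetric positive-definite $A$. Now (2.9) says that $\nabla\gamma(x)$ is parallel to $Ax$. Therefore $\gamma$ is proportional to $\langle Ax,x\rangle^{1/2}$, and $W$ is matched. $\square$

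Suppose now that $W$ is not matched, and take $p_0=(x_0,v_0)$ from Lemma 3. Whenever $\langle a,b\rangle>0$, there is a symmetric positive-definite $H$ with $Hb=a$, for instance
$$H=\frac{aa^T}{\langle a,b\rangle}+I-\frac{bb^T}{|b|^2}.\tag{2.10}$$
Use this with $a=-\nabla\gamma(x_0)$ and $b=\nabla\kappa(v_0)$. The substitution $(x,v)\mapsto(H^{1/2}x,H^{-1/2}v)$ preserves the pairing and all the properties now at issue. After it, the outer unit normals to $X$ at $x_0$ and to $V$ at $v_0$ are $-e$ and $e$ for some $e$. Thus
$$\langle e,x-x_0\rangle>0\ \text{ on }X,\qquad\langle e,v-v_0\rangle<0\ \text{ on }V.\tag{2.11}$$

*Failure of* (c). Let $c=\frac12\langle x_0,v_0\rangle$, choose $\varepsilon>0$ with $\varepsilon|x_0|^2<c$, and put
$$k_0(x)=\tfrac\varepsilon2|x|^2,\qquad k_1(x)=c+\langle v_0,x-x_0\rangle+\tfrac\varepsilon2|x-x_0|^2.$$
Take a convex $\mathcal C^\infty$ function $M$ with $M(t)=\max\{t,0\}$ for $|t|\ge c/2$. Since $k_1-k_0$ is affine, $g=k_0+M(k_1-k_0)$ is strongly convex and $\mathcal C^\infty$. It equals $k_0$ near $0$, and it equals $k_1$ on a closed ball $U$ around $x_0$ not containing $0$. By (2.11),
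$$\langle e,\nabla g(x)-v_0\rangle>0,\ \text{ and hence }\nabla g(x)\notin V,\quad\text{for }x\in U\cap X.\tag{2.12}$$
So $G_0=W\cap\operatorname{gph}\nabla g$ has no pairs with $x\in U$. By strong monotonicity, $q(p-p_0)$ has a positive lower bound on the bounded set $G_0$. There is then an open neighborhood $N$ of $p_0$ such that
$$q(p-p')>0\quad\text{for all }p\in G_0,\ p'\in N.\tag{2.13}$$
Since $N$ meets $W$, the set $G_0$ is not maximal in $W$.

*Failure of* (d). We modify $g$ near one or three points $p_i=(x_i,v_i)\in N\cap(\operatorname{bdry}X\times\operatorname{bdry}V)$. For $n=2$ we use only $p_0$. For $n\ge3$, take orthonormal $\xi_2,\xi_3\perp e$ and put
$$\xi_1=\eta_1=0,\qquad\eta_2=\xi_3+\tfrac14\xi_2,\qquad\eta_3=-\xi_2+\tfrac14\xi_3.$$
Then $\langle\xi_i-\xi_j,\eta_i-\eta_j\rangle>0$ for $i\ne j$, while $\sum_i\langle\eta_i,\xi_{i+1}-\xi_i\rangle=\frac12$ with indices taken modulo $3$. By differentiability of the gauges, there are boundary points
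$$x_i=x_0+\tau\xi_i+o(\tau),\qquad v_i=v_0+\tau\eta_i+o(\tau),\qquad i=1,2,3.$$
For small $\tau>0$ they satisfy $p_i\in N$, $x_i\in\operatorname{int}U$, and
$$q(p_i-p_j)>0\ \ (i\ne j),\qquad\sum\nolimits_i\langle v_i,x_{i+1}-x_i\rangle>0.\tag{2.14}$$
Choose open neighborhoods $N_i\subset N$ of the $p_i$ on which these strict inequalities persist. For $n=2$ take $N_0=N$.

Let $a_i$ be an inner unit normal to $X$ at $x_i$, and $b_i$ an outer unit normal to $V$ at $v_i$. By differentiability at $x_0$ and $v_0$, we can suppose that both are within $1/20$ of $e$. By (2.10) there is a strongly convex quadratic $h_i$ with $\nabla h_i(x_i)=v_i$ and $(\nabla^2h_i)b_i=a_i$. It satisfies
$$\langle b_i,\nabla h_i(x)-v_i\rangle=\langle a_i,x-x_i\rangle>0\quad\text{on }X,\tag{2.15}$$
whereas $\langle b_i,v-v_i\rangle<0$ on $V$.

Put $z_i=x_i-te$ and $\ell_i(x)=|x-z_i|/t$, with $t>0$ so small that the balls $B_i=\{\ell_i\le5\}$ are disjoint and lie in $U$. For $x\in X\cap B_i$ and $b\in\{e,b_i\}$,
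$$\langle b,x-z_i\rangle\ge\langle a_i,x-z_i\rangle-\tfrac1{10}|x-z_i|\ge\tfrac{19}{20}t-\tfrac12t>0.\tag{2.16}$$
Take $\mathcal C^\infty$ functions $\chi_1,\chi_2$ on $[0,\infty)$ as follows. The first equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. The second equals $1$ on $[0,2]$ and $0$ on $[5,\infty)$, with $\chi_2'<0$ on $(2,5)$. For $K>0$, define a $\mathcal C^\infty$ function $g_K$ by letting it be $g$ outside the balls, and
$$g_K=g+\chi_1(\ell_i)(h_i-g)-K\chi_2(\ell_i)\quad\text{on }B_i.$$

By (2.16), the term $-K\chi_2(\ell_i)$ has nonnegative derivatives on $X\cap B_i$ in the directions $e$ and $b_i$. On that set, therefore, $\nabla g_K\notin V$ where $\ell_i\le3$, by (2.15), and where $\ell_i\ge4$, by (2.12). Where $3\le\ell_i\le4$, we have $|\nabla g_K|\to\infty$ uniformly as $K\to\infty$. So we can fix $K$ large enough that
$$W\cap\operatorname{gph}\nabla g_K=G_0,\qquad g_K(x_i)<g_K(0).$$

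As $\ell_i(x_i)=1$, there is a closed ball $U_i\subset B_i$ around $x_i$ on which $g_K=h_i-K$ and over which the graph of $\nabla h_i$ lies in $N_i$. Let $\omega_i$ be a $\mathcal C^\infty$ function supported in $U_i$ and equal to $1$ near $x_i$. Choose $p_i'=(x_i',v_i')\in W$ close to $p_i$, and set
$$f(x)=g_K(x)+\sum\nolimits_i\omega_i(x)\,\langle v_i'-\nabla h_i(x_i'),x\rangle.$$
The added terms tend to $0$ in the $\mathcal C^2$ norm as $p_i'\to p_i$. For $p_i'$ close enough, then, $f$ is convex on $U_i$, its gradient graph over $U_i$ lies in $N_i$, $\nabla f(x_i')=v_i'$, and $f(x_i')<f(0)$.

The set $G=W\cap\operatorname{gph}\nabla f$ consists of $G_0$ and portions of these gradient graphs. It is monotone by (2.13), (2.14) and the convexity on each $U_i$. It is regularly monotone because $f$ is smooth. It contains $(0,0)$ and the $p_i'$, so a convex model would force $f(x_i')\ge f(0)$, which is false. For $n\ge3$, the last inequality in (2.14) holds for the $p_i'$ and shows that $G$ is not cyclically monotone. This completes the proof of Theorem 1. $\square$

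**The lower bound in Theorem 2.** Write $d=d(W)$. By rescaling $f$ and $V$ we can arrange that
$$V^\circ\subset\operatorname{cl}X\subset dV^\circ,\tag{2.17}$$
with neither inclusion improvable by scaling.

Consider first a norm $\|\cdot\|$ which, along with its dual $\|\cdot\|_*$, is $\mathcal C^1$ away from $0$. Put $Q_t=\{\|x\|<t\}\times\{\|v\|_*<t\}$. We claim that *if $G$ is regularly monotone and $\operatorname{cl}Q_{10r}\subset W$, then $f$ has a convex model in $Q_r$.*

We use the function
$$E(p)=\tfrac12\|x\|^2+\tfrac12\|v\|_*^2+\langle x,v\rangle,$$
familiar as $r_L$ from Simons' work on maximality; see [15]. With $J$ and $J_*$ the gradients of the first two terms, $\nabla_xE=Jx+v$ and $\nabla_vE=J_*v+x$. Because $\langle Jx,J_*v\rangle\ge-\|x\|\,\|v\|_*$, we have
$$\langle\nabla_xE(p),\nabla_vE(p)\rangle\ge E(p),\qquad\langle v,\nabla_vE(p)\rangle=\|v\|_*^2+q(p).\tag{2.18}$$
Also $E<2t^2$ on $Q_t$. On the set where $q\ge0$, the inequality $E<2t^2$ implies $p\in Q_{2t}$, and $E$ is positive except at $0$.

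Let $p_0,p_1\in G\cap Q_{2r}$ and $c=32r^2$. The set $\{p\in G\mid E(p-p_0)<c\}$ contains $p_1$ and lies in $Q_{10r}$, so its closure is a compact subset of $G$. For $\varepsilon>0$, the function
$$\Phi(p)=f(x)-f(x_0)-\langle v_0,x-x_0\rangle+\frac{\varepsilon}{c-E(p-p_0)}$$
therefore attains its minimum over this set at some $p$. By Lemma 1, Lemma 2 applies there with $a=v-v_0+\mu\nabla_xE(p-p_0)$ and $b=\mu\nabla_vE(p-p_0)$ for some $\mu>0$. From (2.18) and monotonicity, $0\ge\langle a,b\rangle\ge\mu^2E(p-p_0)$, so $p=p_0$. Thus $\Phi(p_1)\ge0$. Letting $\varepsilon\searrow0$ proves (2.6) for pairs in $G\cap Q_{2r}$.

Define $\widehat f$ by (2.7) using only those pairs. It agrees with $f$ at them, and they lie in the graph of $\partial\widehat f$, which is maximal monotone [14, 12.17]. Let $O=\{E<2r^2\}$, an open set containing $Q_r$. The set $O\cap G$ lies in $Q_{2r}$, is full, and is closed relative to $O$. Hence
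$$C=(O\cap\operatorname{gph}\partial\widehat f)\setminus G$$
is also full and closed relative to $O$, and it is bounded. If $C$ were nonempty, $E$ would attain a minimum over it. By Lemma 2 and (2.18), the minimizer would be the origin, which belongs to $G$. So $C$ is empty and the claim is proved.

Now let $B=\operatorname{cl}X\cap\sqrt d\,V^\circ$. By (2.17) and polarity,
$$d^{-1/2}\operatorname{cl}W\subset B\times B^\circ\subset\operatorname{cl}W.$$
Given $\sigma\in(0,1)$, choose a norm as above whose unit ball lies between $\sigma B$ and $\sigma^{-1}B$. For $r=\sigma^2/10$ we have $\operatorname{cl}Q_{10r}\subset W$ and $Q_r\supset\frac{\sigma^3}{10\sqrt d}W$. Letting $\sigma\nearrow1$ gives the lower bound.

**The upper bound in Theorem 2.** There is nothing to prove unless $d>81$. Since the first inclusion in (2.17) can't be improved, there is $u\in V^\circ\cap\operatorname{bdry}X$. Choose $u^*\in X^\circ\subset\operatorname{cl}V$ with $\langle u,u^*\rangle=1$. Then
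$$|\langle x,u^*\rangle|<1\ \text{ on }X,\qquad|\langle u,v\rangle|<1\ \text{ on }V.\tag{2.19}$$
Since the second inclusion can't be improved, there is $(y,y^*)\in\operatorname{cl}W$ with $\langle y,y^*\rangle=d$. The vectors
$$w=y-\langle y,u^*\rangle u,\qquad w^*=y^*-\langle u,y^*\rangle u^*$$
satisfy $\gamma(w)\le2$, $\kappa(w^*)\le2$, $\langle w,u^*\rangle=\langle u,w^*\rangle=0$, and $\Delta:=\langle w,w^*\rangle\ge d-1$. Put $z=2w/\sqrt\Delta$ and $z^*=w^*/(2\sqrt\Delta)$, so that $\langle z,z^*\rangle=1$.

Take a $\mathcal C^\infty$ function $\omega$ equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac32,\infty)$. For $K\ge0$ define
$$f_K(x)=\delta_S(x)+\langle x,4z^*-2u^*\rangle-K\omega(\langle x,z^*\rangle),\qquad S=\{t_1u+t_2z\mid t_1\le2-2|t_2-1|\}.$$
Suppose $(x,v)\in W\cap\operatorname{gph}\partial f_K$, with $x=t_1u+t_2z$. If the inequality defining $S$ were strict, we would have $\langle u,v\rangle=-2$, contrary to (2.19). So it is an equation. Since $t_1<1$ by (2.19), this forces $|t_2-1|>\frac12$, and then $\omega'(t_2)=0$.

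Thus $G$ doesn't depend on $K$. It is monotone because $f_0$ is convex, and regularly monotone because $f_K$ is convex plus smooth. The normals $2(u^*-2z^*)$ to $S$ at $0$ and $2(u^*+2z^*)$ at $2z$ show that $(0,0)$ and $(2z,8z^*)$ lie in $\operatorname{gph}\partial f_K$. Moreover
$$\max\{\gamma(2z),\kappa(8z^*)\}\le\frac8{\sqrt{d-1}}<\frac9{\sqrt d}<1.$$
Both pairs therefore belong to $W_\theta$ when $\theta\ge9/\sqrt d$. For $K=9$ we have $f_K(2z)=-1<f_K(0)$, which rules out a convex model in any such $W_\theta$. This proves Theorem 2. $\square$

[^1]: Take $n=1$ and $W=(-1,1)^2$. For $f(x)=\min\{0,1-2x\}$, which is the counterexample of [13] moved off center, $G=(-1,\frac12]\times\{0\}$ is relatively closed but has an irregular subgradient. For $f(x)=0$ when $x<\frac12$ and $f(x)=-2x$ otherwise, $G=(-1,\frac12)\times\{0\}$ consists of regular subgradients but isn't relatively closed. Neither set is maximal in $W$, so by Theorem 1(c) neither function has a convex model there.

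[^2]: Any norm can be approximated by one that is $\mathcal C^1$ away from $0$ along with its dual. Add a small multiple of $|\cdot|^2$ to its square, then do the same to the square of the resulting dual norm, and dualize back.
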